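\documentclass[letterpaper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\allowdisplaybreaks

\begin{document}

\title{Guaranteed stability margins of feedback-Nash equilibria in $N$-player nonzero-sum differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the stability margin that a feedback-Nash equilibrium guarantees when all the players err at once, for infinite horizon games with quadratic costs and positive definite state weights. For linear equilibria of linear systems, the margin is exactly a disk of loop gains, computed from the control weights by an eigenvalue problem. The disk is nontrivial if and only if every cross control weight is positive definite. If the state dimension is unrestricted, requiring nearly identical state weights does not enlarge it. For nonlinear control-affine systems with at least two states, a global gain margin is guaranteed if and only if the costs of the players are proportional.
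\end{abstract}

\section{Introduction}

When several controllers act on one plant and each minimizes a cost of its own, a common design target is a feedback-Nash equilibrium, which is described by coupled Hamilton-Jacobi (HJ) equations \cite{Starr,Basar}. The equilibrium property concerns deviations by one player at a time. In an implementation, however, every player deviates, since actuators are imperfect and the HJ equations are solved only approximately.

Online learning is one source of such deviations. In \cite{Vamvoudakis}, the equilibrium policies are learned under persistence of excitation. In \cite{KKD}, Kamalapurkar, Klotz, and Dixon replace excitation with a rank condition, and use the sum of the value functions in a Lyapunov analysis to obtain uniformly ultimately bounded (UUB) state and policy errors. All $N$ policies retain an error, and the constants in the analysis depend on the plant. It is then natural to ask how large the simultaneous errors may be if only the costs are known.

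For one player, the answer is classical. A linear-quadratic regulator tolerates every loop gain in $(1/2,\infty)$ and phase shifts of up to $60^{\circ}$, regardless of the plant \cite{Kalman,Safonov}. In \cite{Glad} and \cite{Tsitsiklis}, the gain margin is extended to nonlinear optimal regulators. In \cite{Doyle}, it is shown that no such guarantee holds for linear-quadratic-Gaussian output feedback.

For games, the closest result is \cite{Huang}, where the circle criterion of \cite{Kalman} is obtained for each player with the loops of the other players closed. That criterion covers an error made by a single player. In \cite{Rabbani}, the effect of the execution errors of one player is quantified over a finite horizon. In \cite{Broek} and \cite{Velasevic}, robustness is obtained by changing the game, and in \cite{Lopez}, gain and phase margins are derived for minmax strategies instead of Nash strategies. The guaranteed margin of the Nash equilibrium itself under simultaneous errors does not appear to have been determined.

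In this paper, the margin for linear equilibria of linear systems is shown to be governed by one number $\mu\in(1,\infty]$ that depends only on the control weights. The number is finite when every player places a positive definite weight on every input. Stability then survives relative policy errors of size $1/(1+\mu)$, gains in $[\mu/(\mu+1),\mu/(\mu-1)]$, and phase shifts of up to $2\arcsin(1/(2\mu))$. If all the players use the same control weights, then $\mu=\sqrt{N}$. The Lyapunov function is a harmonic sum of the value functions; an ordinary sum cannot certify any such margin. All of these constants are sharp, even among games whose state weights differ by at most $\varepsilon$. The extremal examples have $O(1/\varepsilon)$ states, and this order cannot, in general, be reduced.

Unlike the one-player margin, the global margin does not extend to nonlinear systems. For any quadratic costs that are not all proportional, and any state dimension $n\geq2$, a smooth plant with constant input matrices, two of them nonzero, is constructed. Its equilibrium policies are globally stabilizing, yet every common gain $\kappa>1/2$ other than $\kappa=1$ creates attracting rest points arbitrarily far from the origin.

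\section{Problem formulation}

Let $N\geq2$ players act on the system
\begin{equation}
\dot{x}=f(x)+\sum_{i=1}^{N}g_{i}(x)\hat{u}_{i},\label{eq:dyn}
\end{equation}
where $x\in\R^{n}$, $\hat{u}_{i}\in\R^{m_{i}}$, the functions $f$ and $g_{i}$ are locally Lipschitz, and $f(0)=0$. Player $i$ minimizes the integral over $[0,\infty)$ of
\[
r_{i}(x,u)\triangleq x^{T}Q_{i}x+\sum_{j=1}^{N}u_{j}^{T}R_{ij}u_{j},
\]
where the weights are symmetric, $Q_{i}>0$, $R_{ii}>0$, and $R_{ij}\geq0$. The inputs are normalized so that
\begin{equation}
R_{ii}=I,\quad i=1,\dots,N.\label{eq:normal}
\end{equation}
That is, $u_{j}$ is replaced by $R_{jj}^{1/2}u_{j}$, and $R_{ij}$ by $R_{jj}^{-1/2}R_{ij}R_{jj}^{-1/2}$.

Throughout, an \emph{equilibrium} is a tuple of policies $u^{*}=(u_{1}^{*},\dots,u_{N}^{*})$ that satisfies
\begin{equation}
u_{i}^{*}=-\tfrac{1}{2}g_{i}^{T}(\nabla V_{i})^{T},\qquad r_{i}(x,u^{*})+\nabla V_{i}\Big(f+\sum_{j=1}^{N}g_{j}u_{j}^{*}\Big)=0\label{eq:HJ}
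\end{equation}
for continuously differentiable, positive definite, and radially unbounded functions $V_{i}$. Gradients are row vectors. These policies are globally asymptotically stabilizing, since $\dot{V}_{i}=-r_{i}$. If player $i$ alone switches to an input $u_{i}$ under which $x\to0$, completing the square shows that its cost is $V_{i}(x(0))+\int_{0}^{\infty}\|u_{i}-u_{i}^{*}(x)\|^{2}dt$. Hence, $u^{*}$ is a feedback-Nash equilibrium. To avoid ambiguity, zeros of a vector field are called \emph{rest points}.

For a linear system, i.e., $f(x)=Ax$ and $g_{i}=B_{i}$, a \emph{linear equilibrium} is one with $V_{i}=x^{T}P_{i}x$ and $u_{i}^{*}=-K_{i}x$. In this case, (\ref{eq:HJ}) reads
\begin{equation}
K_{i}=B_{i}^{T}P_{i},\qquad A_{c}^{T}P_{i}+P_{i}A_{c}+Q_{i}+\sum_{j=1}^{N}K_{j}^{T}R_{ij}K_{j}=0,\qquad P_{i}>0,\label{eq:ARE}
\end{equation}
where $B\triangleq[B_{1},\dots,B_{N}]$, $K\triangleq[K_{1}^{T},\dots,K_{N}^{T}]^{T}$, and $A_{c}\triangleq A-BK$.

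The objective is to find the policy errors $d_{i}\triangleq\hat{u}_{i}-u_{i}^{*}(x)$, and in particular the loop gains $\hat{u}_{i}=\kappa_{i}u_{i}^{*}$, that preserve stability for every plant and every equilibrium. For linear systems, complex gains are allowed so that phase shifts are included. The sensitivity function is $S(s)\triangleq I-K(sI-A_{c})^{-1}B$. With $\mathcal{K}\triangleq\operatorname{diag}(\kappa_{i}I_{m_{i}})$, it satisfies
\begin{equation}
\det(sI-A+B\mathcal{K}K)=\det(sI-A_{c})\det\big(\mathcal{K}-(\mathcal{K}-I)S(s)\big),\quad\operatorname{Re}s\geq0.\label{eq:det}
\end{equation}
In the following, $m\triangleq\sum_{i}m_{i}$, the symbol $\dagger$ denotes the conjugate transpose, and $\mathbf{i}$ is the imaginary unit.

\section{Margin index}

If all the weights $R_{ij}$ are positive definite, the index $\mu$ is defined as the smallest positive number for which there exist $a_{1},\dots,a_{N}>0$ such that
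\begin{equation}
\sum_{i=1}^{N}a_{i}R_{ij}^{-1}\leq\mu^{2}a_{j}I,\quad j=1,\dots,N.\label{eq:mu}
\end{equation}
The associated disk of gains is
\[
\mathcal{D}_{\mu}\triangleq\{\kappa\in\C\mid\mu|\kappa-1|\leq|\kappa|\}.
\]
If some $R_{ij}$ is singular, then $\mu\triangleq\infty$ and $\mathcal{D}_{\infty}\triangleq\{1\}$.

The worst-case sensitivity is described by a real block matrix $H=(H_{ji})\in\R^{m\times m}$, with $H_{ji}\in\R^{m_{j}\times m_{i}}$, that satisfies
\begin{equation}
H_{ii}=H_{ii}^{T},\qquad\sum_{j=1}^{N}H_{ji}^{T}R_{ij}H_{ji}\leq I,\quad i=1,\dots,N.\label{eq:H}
\end{equation}

\begin{lem}\label{lem:H}
If all the $R_{ij}$ are positive definite, then the minimum that defines $\mu$ is attained, $\mu>1$, and some $H$ satisfying (\ref{eq:H}) has the eigenvalue $\mu$. If some $R_{ij}$ is singular, then there are matrices satisfying (\ref{eq:H}) with arbitrarily large positive eigenvalues.
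\end{lem}
\begin{IEEEproof}
In the first case, the functions $\phi_{j}(a)\triangleq\lambda_{\max}(\sum_{i}a_{i}R_{ij}^{-1})$ are continuous and positive on the unit simplex. Brouwer's theorem, applied to $\phi/\sum_{j}\phi_{j}$, yields $t>0$ and a vector $a$ with positive entries such that $\phi(a)=ta$. Select unit vectors $e_{j}$ with
\[
\sum_{i}a_{i}R_{ij}^{-1}e_{j}=ta_{j}e_{j},
\]
and let $\Theta_{ji}\triangleq e_{j}^{T}R_{ij}^{-1}e_{j}>0$. Then $\Theta a=ta$. By the Perron-Frobenius theorem, there are $y_{j}>0$ such that $\sum_{j}y_{j}^{2}\Theta_{ji}=ty_{i}^{2}$.

Any pair $(a',\mu')$ that satisfies (\ref{eq:mu}) obeys $\Theta a'\leq\mu'^{2}a'$ entrywise. Summing with the weights $y_{j}^{2}$ gives $t\leq\mu'^{2}$. Hence, $\mu^{2}=t$, and $t>1$ because $\Theta_{jj}=1$ and $N\geq2$. Define
\[
H_{ji}\triangleq\frac{y_{j}}{\mu y_{i}}R_{ij}^{-1}e_{j}e_{i}^{T}.
\]
Then $H_{ii}=e_{i}e_{i}^{T}/\mu$, the sum in (\ref{eq:H}) equals $e_{i}e_{i}^{T}$, and $\sum_{i}H_{ji}(a_{i}y_{i}e_{i})=\mu a_{j}y_{j}e_{j}$.

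In the second case, let $R_{ij}v=0$ for a unit vector $v$, so that $i\neq j$. Select a unit vector $e\in\R^{m_{i}}$ and $\beta>0$ with $\beta^{2}e^{T}R_{ji}e\leq1$. Set $H_{ji}=\alpha ve^{T}$, $H_{ij}=\beta ev^{T}$, and all other blocks to zero. For every $\alpha>0$, this matrix satisfies (\ref{eq:H}) and has the eigenvalue $\sqrt{\alpha\beta}$.
\end{IEEEproof}

\begin{rem}
For scalar inputs, $\mu^{2}$ is the spectral radius of the matrix with entries $1/R_{ij}$. If $R_{ij}=\vartheta I$ for all $i\neq j$, then $\mu^{2}=1+(N-1)/\vartheta$. The disk $\mathcal{D}_{\mu}$ meets the real axis in $[\mu/(\mu+1),\mu/(\mu-1)]$, and the unit circle in the arc $|\arg\kappa|\leq2\arcsin(1/(2\mu))$. For $N=2$ and $\vartheta=1$, these are $[2-\sqrt{2},2+\sqrt{2}]$ and about $\pm41.4^{\circ}$. The classical margins are the limit $\mu\to1$.
\end{rem}

\section{Stability analysis for linear systems}

\subsection{Guaranteed margin}

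Suppose that $\mu<\infty$, and let $a_{1},\dots,a_{N}$ satisfy (\ref{eq:mu}). The candidate Lyapunov function and its rate of decay are defined by
\begin{equation}
V_{L}\triangleq x^{T}P_{L}x,\qquad P_{L}\triangleq\Big(\sum_{i}a_{i}P_{i}^{-1}\Big)^{-1},\qquad Q_{L}\triangleq\Big(\sum_{i}a_{i}Q_{i}^{-1}\Big)^{-1}.\label{eq:VL}
\end{equation}
These are the parallel sums of \cite{Anderson}. Functions of this form are used for constrained control in \cite{Hu}. The only property required here is the inequality
\begin{equation}
\sum_{i}z_{i}^{T}M_{i}z_{i}\geq z^{T}\Big(\sum_{i}M_{i}^{-1}\Big)^{-1}z,\qquad z=\sum_{i}z_{i},\quad M_{i}>0.\label{eq:parallel}
\end{equation}
It follows by summing $z_{i}^{T}M_{i}z_{i}\geq2p^{T}z_{i}-p^{T}M_{i}^{-1}p$ with $p=(\sum_{i}M_{i}^{-1})^{-1}z$.

\begin{thm}\label{thm:margin}
Provided all the weights $R_{ij}$ are positive definite, every linear equilibrium of a linear system satisfies, for arbitrary inputs $\hat{u}_{i}$,
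\begin{equation}
\dot{V}_{L}\leq-x^{T}Q_{L}x+\sum_{i=1}^{N}\frac{1}{a_{i}}\Big(\|d_{i}\|^{2}-\frac{\|\hat{u}_{i}\|^{2}}{\mu^{2}}\Big).\label{eq:diss}
\end{equation}
Consequently, the following hold.
\begin{enumerate}
\item The origin is globally exponentially stable under any inputs, possibly nonlinear and time-varying, that satisfy $\mu\|d_{i}\|\leq\|\hat{u}_{i}\|$ for all $i$. A sufficient condition is $\|d_{i}\|\leq\|u_{i}^{*}\|/(1+\mu)$.
\item If $\|d_{i}\|\leq\|u_{i}^{*}\|/(1+\mu)+\overline{d}$ for all $i$ and a constant $\overline{d}$, then $x$ is UUB, with an ultimate bound proportional to $\overline{d}$.
\item The matrix $A-\sum_{i}\kappa_{i}B_{i}K_{i}$ is Hurwitz for all $\kappa_{1},\dots,\kappa_{N}\in\mathcal{D}_{\mu}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The state is split among the players as $z_{i}\triangleq a_{i}P_{i}^{-1}P_{L}x$, so that $\sum_{i}z_{i}=x$ and $P_{L}x=P_{i}z_{i}/a_{i}$ for every $i$. Let $v_{ji}\triangleq-K_{j}z_{i}$ for $j\neq i$, and $v_{ii}\triangleq d_{i}-K_{i}z_{i}$. Then $\sum_{i}v_{ji}=\hat{u}_{j}$. Using $\dot{x}=\sum_{i}(A_{c}z_{i}+B_{i}d_{i})$, (\ref{eq:normal}), and (\ref{eq:ARE}),
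\begin{align*}
\dot{V}_{L}&=\sum_{i}\frac{2}{a_{i}}z_{i}^{T}P_{i}(A_{c}z_{i}+B_{i}d_{i})\\
&=\sum_{i}\frac{1}{a_{i}}\Big(\|d_{i}\|^{2}-z_{i}^{T}Q_{i}z_{i}-\sum_{j}v_{ji}^{T}R_{ij}v_{ji}\Big).
\end{align*}
By (\ref{eq:parallel}) and (\ref{eq:mu}),
\[
\sum_{i}\frac{z_{i}^{T}Q_{i}z_{i}}{a_{i}}\geq x^{T}Q_{L}x,\qquad\sum_{i}\frac{v_{ji}^{T}R_{ij}v_{ji}}{a_{i}}\geq\hat{u}_{j}^{T}\Big(\sum_{i}a_{i}R_{ij}^{-1}\Big)^{-1}\hat{u}_{j}\geq\frac{\|\hat{u}_{j}\|^{2}}{\mu^{2}a_{j}}.
\]
This proves (\ref{eq:diss}). Statement 1 follows, since $(1+\mu)\|d_{i}\|\leq\|u_{i}^{*}\|$ implies $\mu\|d_{i}\|\leq\|u_{i}^{*}\|-\|d_{i}\|\leq\|\hat{u}_{i}\|$.

For statement 2, write $d_{i}=d_{i}'+d_{i}''$ with $\|d_{i}'\|\leq\|u_{i}^{*}\|/(1+\mu)$ and $\|d_{i}''\|\leq\overline{d}$. Applying (\ref{eq:diss}) to the errors $d_{i}'$ gives
\[
\dot{V}_{L}\leq-x^{T}Q_{L}x+2\overline{d}\,\|x\|\sum_{i}\|P_{L}B_{i}\|.
\]
Finally, adding (\ref{eq:diss}) for the real and imaginary parts extends it to complex states and inputs. The choice $\hat{u}_{i}=-\kappa_{i}K_{i}x$ yields statement 3.
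\end{IEEEproof}

\begin{rem}
No weighted sum of the value functions can take the place of (\ref{eq:VL}). Consider $\dot{x}_{1}=\hat{u}_{1}$, $\dot{x}_{2}=\hat{u}_{2}$, $\dot{x}_{3}=-x_{3}$, with $R_{ij}=1$ and, for $M>0$,
\[
V_{1}=\|x\|^{2}+M(x_{2}-x_{3})^{2},\qquad V_{2}=\|x\|^{2}+M(x_{1}-x_{3})^{2}.
\]
These functions solve (\ref{eq:HJ}) with $u_{i}^{*}=-x_{i}$ and $x^{T}Q_{i}x=2V_{i}-x_{1}^{2}-x_{2}^{2}$. Under a common real gain $\kappa$, at $x=(1,1,(1+\kappa)/2)$,
\[
\dot{V}_{1}=\dot{V}_{2}=\tfrac{1}{2}M(1-\kappa)^{2}-4\kappa-\tfrac{1}{2}(1+\kappa)^{2}.
\]
For any $\kappa\neq1$, both value functions increase there if $M$ is large.
\end{rem}

\begin{rem}
Theorem \ref{thm:margin} also applies to learned policies. Suppose that the plant is linear, the approximate value functions are positive definite quadratic forms, and the policies are computed from them by the first formula in (\ref{eq:HJ}). The Bellman errors of \cite{KKD}, i.e., the residuals of the second formula, are then quadratic forms $x^{T}\Delta_{i}x$. If $\Delta_{i}<Q_{i}$, the learned policies are an exact equilibrium for the state weights $Q_{i}-\Delta_{i}$, and so they have the full margin $\mathcal{D}_{\mu}$.
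\end{rem}

\subsection{Sharpness}

If all the players have the same cost, an equilibrium is an optimal regulator and has the classical margin. One might expect nearly identical costs to give nearly the classical margin. The next result shows that this is false, and that $\mathcal{D}_{\mu}$ is the exact guaranteed margin for every choice of control weights. The construction is motivated by the classical fact that the stable part of a uniformly small frequency response can be large.

\begin{thm}\label{thm:sharp}
Fix the control weights, with singular cross weights allowed, and let $\kappa\in\C\setminus\mathcal{D}_{\mu}$. There is a constant $\overline{n}$ such that, for every $\varepsilon\in(0,1)$, there exist a linear system of dimension $n\leq\overline{n}/\varepsilon$, state weights with $\|Q_{i}-I\|\leq\varepsilon$, and a linear equilibrium for which $A-\kappa BK$ is not Hurwitz. If $\kappa\neq0$, this matrix can be made to have an eigenvalue with positive real part.
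\end{thm}
\begin{IEEEproof}
Let $\zeta\triangleq\kappa/(\kappa-1)$, so that $|\zeta|<\mu$. By Lemma \ref{lem:H}, some $H$ satisfying (\ref{eq:H}) has a real eigenvalue $\lambda>|\zeta|$. Let $E_{i}\in\R^{m\times m_{i}}$ be the $i^{th}$ block column of the identity, and define
\[
\Pi_{i}\triangleq E_{i}E_{i}^{T},\quad\mathcal{R}_{i}\triangleq\operatorname{diag}(R_{i1},\dots,R_{iN}),\quad\Gamma_{i}\triangleq H^{T}\mathcal{R}_{i}H,\quad\Gamma\triangleq\sum_{i}\Pi_{i}\Gamma_{i}\Pi_{i}.
\]
By (\ref{eq:normal}) and (\ref{eq:H}), $E_{i}^{T}\mathcal{R}_{i}=E_{i}^{T}$ and $0\leq\Gamma\leq I$. Fix $c_{0}\in(|\zeta|/\lambda,1)$, and let $L$ be the smallest positive integer such that
\begin{equation}
c\triangleq\frac{\zeta L}{\lambda(L-1/2)}\ \text{ satisfies }|c|\leq c_{0},\qquad L\geq\frac{8\max_{i}\|\Gamma_{i}\|}{(1-c_{0}^{2})\varepsilon}.\label{eq:L}
\end{equation}
Then $L=O(1/\varepsilon)$. With $L$ fixed, the construction depends on a small parameter $\theta>0$.

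\emph{Step 1: The plant.} The state space is
\[
\mathcal{X}\triangleq\{\xi=(\xi_{-L},\dots,\xi_{L})\mid\xi_{k}\in\C^{m},\ \xi_{-k}=\overline{\xi_{k}}\},
\]
which is a real vector space of dimension $n=m(2L+1)$. Define $\tau_{0}=p_{0}=1/\theta$ and $C_{0}=-I$. For $k=1,\dots,L$, define
\[
\tau_{\pm k}=\theta^{k},\qquad p_{\pm k}=\theta^{k}\mp\mathbf{i},\qquad C_{k}=\frac{c}{L}H,\qquad C_{-k}=\frac{\overline{c}}{L}H.
\]
The real linear maps $A_{c}$, $B$, $K$, and $A$ are given by
\[
(A_{c}\xi)_{k}=-p_{k}\xi_{k},\qquad(Bd)_{k}=\tau_{k}d,\qquad K\xi=-\sum_{k}C_{k}\xi_{k},\qquad A=A_{c}+BK.
\]
The map $A_{c}$ is Hurwitz, and $S(s)=I+\sum_{k}C_{k}\tau_{k}/(s+p_{k})$.

\emph{Step 2: Instability.} One eigenvalue of $S(s)$ is
\[
\sigma(s)=\frac{s}{s+\tau_{0}}+\frac{\lambda}{L}\sum_{k=1}^{L}\Big(\frac{c\,\theta^{k}}{s-\mathbf{i}+\theta^{k}}+\frac{\overline{c}\,\theta^{k}}{s+\mathbf{i}+\theta^{k}}\Big).
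\]
If $\kappa=0$, then $c=0$ and $\sigma(0)=0=\zeta$. Otherwise, as $\theta\to0$,
\[
\sigma(\mathbf{i}+\theta^{L}w)\to\frac{\lambda c}{L}\Big(L-1+\frac{1}{1+w}\Big)
\]
uniformly on $|w-1|\leq1/2$. The limit is nonconstant and equals $\zeta$ at $w=1$. By Hurwitz's theorem, for all small $\theta$, the equation $\sigma(s)=\zeta$ has a root with $\operatorname{Re}s>0$. In both cases, (\ref{eq:det}) shows that the root is an eigenvalue of $A-\kappa BK$.

\emph{Step 3: The equilibrium conditions.} It remains to find state weights that make $K$ an equilibrium. Fix a player $i$. Real quadratic forms on $\mathcal{X}$ are written as $q(\xi)=\sum_{l,k}\xi_{l}^{\dagger}Q_{lk}\xi_{k}$, with $Q_{kl}=Q_{lk}^{\dagger}$ and $Q_{-l,-k}=\overline{Q_{lk}}$. If $q$ is the state cost of player $i$, the Lyapunov equation in (\ref{eq:ARE}) has the solution
\[
(P_{i})_{lk}=\frac{Q_{lk}+C_{l}^{\dagger}\mathcal{R}_{i}C_{k}}{\overline{p_{l}}+p_{k}}.
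\]
Hence, $(B_{i}^{T}P_{i}-K_{i})\xi=\sum_{k}Z_{k}\xi_{k}$, where
\begin{equation}
Z_{k}\triangleq E_{i}^{T}\Big(\sum_{l}t_{lk}\big(Q_{lk}+C_{l}^{\dagger}\mathcal{R}_{i}C_{k}\big)+C_{k}\Big),\qquad t_{lk}\triangleq\frac{\tau_{l}}{\overline{p_{l}}+p_{k}}.\label{eq:Z}
\end{equation}
Here $Z_{-k}=\overline{Z_{k}}$. Moreover, $\sum_{k}\tau_{k}Z_{k}E_{i}=B_{i}^{T}P_{i}B_{i}-K_{i}B_{i}$ is symmetric, because $H_{ii}$ is symmetric. Thus, $Z_{0}E_{i}$ is symmetric whenever the other $Z_{k}$ vanish, and $K_{i}=B_{i}^{T}P_{i}$ holds provided
\begin{equation}
Z_{k}=0\ \ (1\leq k\leq L),\qquad Z_{0}E_{j}=0\ \ (j\neq i),\qquad Z_{0}E_{i}+(Z_{0}E_{i})^{T}=0.\label{eq:reduced}
\end{equation}
The conditions in (\ref{eq:reduced}) form a real linear system $\mathcal{L}_{\theta}q=b_{\theta}$, in which the last equation takes values in the symmetric matrices.

\emph{Step 4: The limiting system.} Regard $\{-L,\dots,L\}$ as a tree with the root $0$, in which the parent of $k\neq0$ is $k'\triangleq k-\operatorname{sgn}k$. As $\theta\to0$, the coefficient $t_{lk}$ tends to $1$ if $l$ is a strict ancestor of $k$, to $1/2$ if $l=k$, and to $0$ otherwise. These limits define $\mathcal{L}_{0}$ and $b_{0}$, and are used in the rest of this step.

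Introduce the coordinates $\eta=D\xi$ given by $\eta_{l}\triangleq\xi_{l}-\sum_{k:k'=l}\xi_{k}$, and consider the forms
\begin{equation}
q=\sum_{k}\eta_{k}^{\dagger}\Phi_{k}\eta_{k}+2\operatorname{Re}\sum_{k\neq0}\eta_{k'}^{\dagger}X_{k}\eta_{k},\label{eq:form}
\end{equation}
where $\Phi_{k}$ is Hermitian, $X_{k}$ is skew-Hermitian, $\Phi_{-k}=\overline{\Phi_{k}}$, and $X_{-k}=\overline{X_{k}}$. Column $k$ of $D$ has the entry $1$ in row $k$ and $-1$ in row $k'$. Column $k$ of the product of $D$ and $(t_{lk})$ has the entry $1/2$ in rows $k$ and $k'$. All other entries vanish, and row $k'$ is absent when $k=0$. Therefore,
\begin{equation}
\sum_{l}t_{l0}Q_{l0}=\tfrac{1}{2}\Phi_{0},\qquad\sum_{l}t_{lk}Q_{lk}=\tfrac{1}{2}(\Phi_{k}-\Phi_{k-1})+X_{k},\quad k\geq1.\label{eq:limit}
\end{equation}
The first expression is an arbitrary real symmetric matrix, and the others are arbitrary complex matrices. Hence, $\mathcal{L}_{0}$ is surjective.

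For $k\geq1$, one has $\sum_{l}t_{lk}C_{l}^{\dagger}=-I+(k-\frac{1}{2})\overline{c}H^{T}/L$. With $\gamma_{k}\triangleq(k-\frac{1}{2})|c|^{2}/L^{2}$, substitution of (\ref{eq:limit}) into (\ref{eq:Z}) gives
\[
Z_{0}=\tfrac{1}{2}E_{i}^{T}(\Phi_{0}-I),\qquad Z_{k}=E_{i}^{T}\Big(\tfrac{1}{2}(\Phi_{k}-\Phi_{k-1})+X_{k}+\gamma_{k}\Gamma_{i}\Big).
\]
Let $q_{i}^{0}$ be the form (\ref{eq:form}) with
\[
\Phi_{k}=I-\frac{k^{2}|c|^{2}}{L^{2}}\Gamma\quad(k\geq0),\qquad X_{k}=\gamma_{k}(\Gamma_{i}\Pi_{i}-\Pi_{i}\Gamma_{i})\quad(k\geq1).
\]
Since $\frac{1}{2}(\Phi_{k}-\Phi_{k-1})=-\gamma_{k}\Gamma$ and $E_{i}^{T}\Gamma=E_{i}^{T}\Gamma_{i}\Pi_{i}$, all the $Z_{k}$ vanish. That is, $\mathcal{L}_{0}q_{i}^{0}=b_{0}$.

\emph{Step 5: The state weights.} The form $q^{0}\triangleq\sum_{k}\eta_{k}^{\dagger}\Phi_{k}\eta_{k}$ is the same for all the players, and $q^{0}\geq(1-c_{0}^{2})\sum_{k}\|\eta_{k}\|^{2}$. Each vertex of the tree has at most two neighbors, and $\|X_{k}\|\leq2\|\Gamma_{i}\|/L$. By (\ref{eq:L}),
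\[
|q_{i}^{0}-q^{0}|\leq\frac{4\|\Gamma_{i}\|}{L}\sum_{k}\|\eta_{k}\|^{2}\leq\frac{\varepsilon}{2}q^{0}.
\]
Since $\mathcal{L}_{0}$ is surjective, $\mathcal{L}_{\theta}$ has a uniformly bounded right inverse $\mathcal{L}_{\theta}^{+}$ for small $\theta$. The form
\[
q_{i}\triangleq q_{i}^{0}+\mathcal{L}_{\theta}^{+}(b_{\theta}-\mathcal{L}_{\theta}q_{i}^{0})
\]
solves (\ref{eq:reduced}) exactly and tends to $q_{i}^{0}$. Thus, for small $\theta$, $|q_{i}-q^{0}|\leq\varepsilon q^{0}$ for all $i$. In a basis of $\mathcal{X}$ that is orthonormal for $q^{0}$, the matrix $Q_{i}$ of $q_{i}$ satisfies $\|Q_{i}-I\|\leq\varepsilon$. Since $Q_{i}>0$ and $A_{c}$ is Hurwitz, $P_{i}>0$, and (\ref{eq:ARE}) holds.
\end{IEEEproof}

\begin{rem}
Taking $\kappa$ slightly below $\mu/(\mu+1)$ shows that the relative error $1/(1+\mu)$ in Theorem \ref{thm:margin} cannot be increased. If a single cross weight is singular, in particular under the frequent choice $R_{ij}=0$ for $i\neq j$, no gain or phase margin is guaranteed.
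\end{rem}

\subsection{Dependence on the state dimension}

The examples in Theorem \ref{thm:sharp} grow as the costs approach each other. The following estimate shows that, for common control weights, this growth is necessary.

\begin{thm}\label{thm:dim}
Provided $R_{ij}=I$ and $\|Q_{i}-I\|\leq\varepsilon<1$ for all $i,j$, every linear equilibrium of an $n$-dimensional linear system satisfies
\[
\|S\|_{\infty}\leq\nu\triangleq\Big(1+\frac{4nN\varepsilon}{1-\varepsilon}\Big)^{1/2}.
\]
The matrix $A-\sum_{i}\kappa_{i}B_{i}K_{i}$ is Hurwitz whenever $\nu|\kappa_{i}-1|<|\kappa_{i}|$ for all $i$.
\end{thm}
\begin{IEEEproof}
Let $G\triangleq(sI-A_{c})^{-1}B$, with block columns $G_{i}$. If $A_{c}^{T}P+PA_{c}+W=0$, then on the imaginary axis,
\begin{equation}
G^{\dagger}WG=B^{T}PG+G^{\dagger}PB.\label{eq:spectral}
\end{equation}
For $P=P_{i}$, the $i^{th}$ diagonal block of (\ref{eq:spectral}) gives $G_{i}^{\dagger}Q_{i}G_{i}=I-(S^{\dagger}S)_{ii}\leq I$. Hence, $\|G_{i}\|_{\infty}^{2}\leq1/(1-\varepsilon)$ and $\|G\|_{\infty}^{2}\leq N/(1-\varepsilon)$.

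Let $P_{0}$ correspond to $W=I+K^{T}K$, and let $Y$ have the block rows $B_{i}^{T}(P_{i}-P_{0})G$. Then $KG=B^{T}P_{0}G+Y$, and (\ref{eq:spectral}) yields
\[
I-S^{\dagger}S=G^{\dagger}G+Y+Y^{\dagger}.
\]
Thus, $\|S\|_{\infty}^{2}\leq1+2\|Y\|_{\infty}$.

The function $\Psi$ with the block rows $G_{i}^{\dagger}(Q_{i}-I)G$ has norm at most $N\varepsilon/(1-\varepsilon)$ on the imaginary axis. By (\ref{eq:spectral}) with $P=P_{i}-P_{0}$, the difference $\Psi-Y$ is antistable. Hence, $Y$ and $\Psi$ have the same Hankel operator, and every Hankel singular value of $Y$ is at most $N\varepsilon/(1-\varepsilon)$. The $H_{\infty}$ norm of a stable, strictly proper rational function is at most twice the sum of its Hankel singular values \cite{Glover}. Since $Y$ has order at most $n$, it follows that $\|Y\|_{\infty}\leq2nN\varepsilon/(1-\varepsilon)$, which proves the bound.

By the maximum principle, $\|S(s)\|\leq\nu$ for $\operatorname{Re}s\geq0$. Under the stated condition on the gains, $\|\mathcal{K}^{-1}(\mathcal{K}-I)S(s)\|<1$ there, so the determinant in (\ref{eq:det}) does not vanish.
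\end{IEEEproof}

\begin{rem}
Let $R_{ij}=I$, and fix $\kappa\notin\mathcal{D}_{\sqrt{N}}$ with $\operatorname{Re}\kappa>1/2$. Every optimal regulator tolerates this gain. By Theorems \ref{thm:sharp} and \ref{thm:dim}, the least dimension in which it destabilizes a linear equilibrium with $\|Q_{i}-I\|\leq\varepsilon$ is of exact order $1/\varepsilon$ as $\varepsilon\to0$.
\end{rem}

\section{Stability analysis for nonlinear systems}

The proof of Theorem \ref{thm:margin} splits the state among the players, and hence, relies on superposition. The following lemma shows that a change of the drift alone can remove the global margin.

\begin{lem}\label{lem:nonlinear}
Consider a linear equilibrium and an integer $2\leq k\leq N$ such that $B_{i}=0$ for $i>k$, the ranges of $B_{1},\dots,B_{k}$ are nonzero and linearly independent, and $P_{1}x_{0},\dots,P_{k}x_{0}$ are linearly independent for some $x_{0}$. Then there is a smooth $f$, equal to $Ax$ near the origin, such that the game with $g_{i}=B_{i}$ and the same costs has a smooth equilibrium $u^{*}$ with the following property. For every $\kappa\in(1/2,\infty)\setminus\{1\}$, the vector field $f+\kappa\sum_{i}B_{i}u_{i}^{*}$ has an unbounded sequence of locally exponentially stable rest points.
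\end{lem}
\begin{IEEEproof}
Let $\mathcal{B}$ be a closed ball centered at $x_{0}$ on which $P_{1}x,\dots,P_{k}x$ remain independent. In particular, $0\notin\mathcal{B}$. In Steps 1--4, the gain $\kappa$ is fixed, $\gamma\triangleq\kappa-1$, the indices range over $1,\dots,k$, and the remaining inputs are zero.

\emph{Step 1: A family of games.} Let $\psi$ be a smooth diffeomorphism of $\R^{n}$ and $Y$ a smooth vector field such that $\psi(x)=x$ and $Y(x)=A_{c}x$ outside a compact subset of the interior of $\mathcal{B}$. Define
\[
V_{i}\triangleq\psi^{T}P_{i}\psi,\qquad u_{i}^{*}\triangleq-\tfrac{1}{2}B_{i}^{T}(\nabla V_{i})^{T},\qquad w\triangleq\sum_{i}B_{i}u_{i}^{*}.
\]
Let $r$ be the column with the entries $r_{i}(x,u^{*}(x))$, and let $J$ be the matrix with the rows $\nabla V_{i}$. Since $\psi(\mathcal{B})=\mathcal{B}$, the matrix $J$ has rank $k$ on $\mathcal{B}$. With $J^{+}\triangleq J^{T}(JJ^{T})^{-1}$, set
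\begin{equation}
F\triangleq-J^{+}r+(I-J^{+}J)Y\ \text{ on }\mathcal{B},\qquad F\triangleq A_{c}x\ \text{ elsewhere},\qquad f\triangleq F-w.\label{eq:F}
\end{equation}
Near the boundary of $\mathcal{B}$, (\ref{eq:ARE}) gives $-r=JA_{c}x$, so the two formulas agree. Hence, $F$ is smooth and $JF=-r$ everywhere, which is (\ref{eq:HJ}) for $i\leq k$.

The closed loop with the gain $\kappa$ is $F+\gamma w$. The entries of $h\triangleq J(F+\gamma w)$ are
\begin{equation}
h_{i}=-r_{i}(x,u)+\gamma p_{i}^{T}\sum_{j}B_{j}u_{j},\qquad u_{j}=-\tfrac{1}{2}B_{j}^{T}p_{j},\label{eq:h}
\end{equation}
evaluated at $p_{j}=(\nabla V_{j})^{T}$. The next two steps select $\psi$, with $\psi(x_{0})=x_{0}$, so that $h=0$ and $\nabla h=-J$ at $x_{0}$.

\emph{Step 2: First derivatives.} Select small nonzero vectors $u_{j}$ in the range of $B_{j}^{T}$. The vectors $b_{j}\triangleq B_{j}u_{j}$ are nonzero. Since the ranges of the $B_{j}$ are independent, there are vectors $p_{i}$ such that
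\[
B_{i}^{T}p_{i}=-2u_{i},\qquad p_{i}^{T}b_{i+1}=2\|u_{i}\|^{2}+\frac{r_{i}(x_{0},u)}{\gamma},\qquad p_{i}^{T}b_{j}=0\quad(j\neq i,i+1),
\]
where the indices are read modulo $k$. Then $p_{i}^{T}b_{i}=-2\|u_{i}\|^{2}$, and (\ref{eq:h}) vanishes at $x_{0}$.

As $u\to0$, the matrix $(p_{i}^{T}b_{j})$ tends to a cyclic permutation matrix with the nonzero weights $x_{0}^{T}Q_{i}x_{0}/\gamma$. Hence, the $p_{i}$ are independent for small $u$. If $k=n$, replacing $u_{1}$ by $-u_{1}$ preserves this matrix and reverses the orientation of $(b_{j})$, and so that of $(p_{i})$. If $k<n$, the $p_{i}$ can be completed to a basis of either orientation. In both cases, there is a matrix $M$ with
\[
\det M>0,\qquad2M^{T}P_{i}x_{0}=p_{i}.
\]
The choice $\nabla\psi(x_{0})=M$ gives $\nabla V_{i}(x_{0})=p_{i}^{T}$ and $h(x_{0})=0$.

\emph{Step 3: Second derivatives.} Let $W_{j}$ be the Hessian of $V_{j}$ at $x_{0}$. Differentiation of (\ref{eq:h}) gives
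\[
(\nabla h_{i}(x_{0}))^{T}=-2Q_{i}x_{0}+\sum_{j}W_{j}c_{ij},\qquad c_{ij}\triangleq B_{j}R_{ij}u_{j}-\frac{\gamma}{2}B_{j}B_{j}^{T}p_{i}+\gamma\delta_{ij}\sum_{l}b_{l},
\]
where $\delta_{ij}$ is the Kronecker delta. Select $z$ with $z^{T}b_{1}=1$ and $z^{T}B_{j}=0$ for $j\neq1$. Then $z^{T}c_{11}=1+2\gamma$, and $z^{T}c_{ij}=\gamma\delta_{ij}$ for $j\neq1$. Thus,
\[
\det(z^{T}c_{ij})=(2\kappa-1)(\kappa-1)^{k-1}\neq0.
\]
For symmetric matrices $W_{j}=z\alpha_{j}^{T}+\alpha_{j}z^{T}+\beta_{j}zz^{T}$, with $\alpha_{j}\in\R^{n}$ and $\beta_{j}\in\R$,
\[
\sum_{j}W_{j}c_{ij}=\sum_{j}(z^{T}c_{ij})\alpha_{j}+z\sum_{j}\big(\alpha_{j}^{T}c_{ij}+(z^{T}c_{ij})\beta_{j}\big).
\]
The $\alpha_{j}$ can be selected so that the first sum on the right equals $2Q_{i}x_{0}-p_{i}$ for all $i$, and then the $\beta_{j}$ so that the second sum vanishes for all $i$. These Hessians give $\nabla h(x_{0})=-J(x_{0})$. They are attained by suitable second derivatives of $\psi$, because the vectors $P_{j}x_{0}$ are independent and
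\[
W_{j}=2M^{T}P_{j}M+2\sum_{l=1}^{n}(P_{j}x_{0})_{l}\nabla^{2}\psi_{l}(x_{0}).
\]

A diffeomorphism with the required derivatives is obtained as follows. In the coordinate $y=x-x_{0}$, write the prescribed Taylor polynomial as $M(y+\chi(y))$, where $\chi$ is homogeneous and quadratic. Since $\det M>0$, the polar decomposition gives $M=e^{X_{1}}e^{X_{2}}$ with real $X_{1},X_{2}$. Multiply the vector fields $X_{1}y$, $X_{2}y$, and $\chi(y)$ by a cutoff function that equals one near $x_{0}$ and is supported in the interior of $\mathcal{B}$. If $\psi_{1},\psi_{2},\psi_{3}$ are their time-one maps, then $\psi=\psi_{1}\circ\psi_{2}\circ\psi_{3}$ has the prescribed Taylor polynomial.

\emph{Step 4: One rest point.} Select $Y=-(x-x_{0})-\gamma w$ near $x_{0}$. By (\ref{eq:F}),
\[
F+\gamma w=J^{+}h-(I-J^{+}J)(x-x_{0})
\]
near $x_{0}$. This field vanishes at $x_{0}$, and its Jacobian there is $-J^{+}J-(I-J^{+}J)=-I$. By the implicit function theorem, the same game has an exponentially stable rest point in the interior of $\mathcal{B}$ for every gain in an open interval around $\kappa$.

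\emph{Step 5: All gains.} Countably many of these intervals cover $(1/2,\infty)\setminus\{1\}$. List the corresponding games in a sequence in which each occurs infinitely often. For $\lambda>0$, the scaling
\[
f\mapsto\lambda f(\cdot/\lambda),\qquad V_{i}\mapsto\lambda^{2}V_{i}(\cdot/\lambda)
\]
preserves (\ref{eq:HJ}) and fixes the original linear game. It moves the modification and its stable rest points to $\lambda\mathcal{B}$. Select $\lambda_{l}\to\infty$ so rapidly that successive balls $\lambda_{l}\mathcal{B}$ are separated by annuli $\{\rho_{l}\leq\|x\|\leq2\rho_{l}\}$, and place the $l^{th}$ modification in $\lambda_{l}\mathcal{B}$.

The resulting $f,V_{1},\dots,V_{k}$ are smooth, satisfy (\ref{eq:HJ}), and produce the stated rest points. Each diffeomorphism preserves its ball, so $V_{1},\dots,V_{k}$ are bounded above and below by positive multiples of $\|x\|^{2}$. Since $\dot{V}_{1}\leq-x^{T}Q_{1}x$, the nominal closed loop is globally exponentially stable.

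For $i>k$, let $u_{i}^{*}=0$, and let $V_{i}$ be the integral of $r_{i}$ along the nominal closed loop. This function is positive definite and equals $x^{T}P_{i}x$ near the origin. It is smooth because trajectories reach that neighborhood in a locally uniform time, and it satisfies (\ref{eq:HJ}). It is radially unbounded because crossing the $l^{th}$ annulus, where the dynamics are linear, costs at least $\lambda_{\min}(Q_{i})\rho_{l}^{2}/(2\|A_{c}\|)$.
\end{IEEEproof}

\begin{thm}\label{thm:nonlinear}
Fix $n\geq2$ and the costs $r_{1},\dots,r_{N}$.
\begin{enumerate}
\item If the costs are positive multiples of each other, then for every system (\ref{eq:dyn}) and every equilibrium, the inputs $\hat{u}_{i}=\kappa_{i}u_{i}^{*}$ with $\kappa_{i}\geq1/2$ are globally asymptotically stabilizing.
\item Otherwise, there exist a system with a smooth $f$ and constant $g_{i}$, two of them nonzero, and a smooth equilibrium such that, for every $\kappa\in(1/2,\infty)\setminus\{1\}$, the inputs $\hat{u}_{i}=\kappa u_{i}^{*}$ produce an unbounded sequence of locally exponentially stable rest points. In particular, for these gains no ultimate bound holds for all initial states.
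\end{enumerate}
\end{thm}
\begin{IEEEproof}
Multiplying a cost and its value function by a positive constant does not change the equilibrium, and (\ref{eq:normal}) can be restored afterward.

Statement 1 is the classical margin of \cite{Glad,Tsitsiklis}. After scaling, the costs coincide, so the value functions coincide with one function $V$, and $\nabla Vg_{j}=-2u_{j}^{*T}$ for all $j$. Hence,
\[
\dot{V}=-x^{T}Q_{1}x-\sum_{j}(2\kappa_{j}-1)\|u_{j}^{*}\|^{2}.
\]

For statement 2, it suffices to satisfy the hypotheses of Lemma \ref{lem:nonlinear} with $k=2$. After scaling and relabeling, either $Q_{1}$ is not a multiple of $Q_{2}$, or $Q_{1}=Q_{2}$ and $R_{12}\neq I$. Let $A=-I$ and $B_{i}=0$ for $i>2$. At $B=0$, (\ref{eq:ARE}) has the solution $P_{i}=Q_{i}/2$, and its derivative with respect to $(P_{1},\dots,P_{N})$ is $-2$ times the identity. The implicit function theorem gives positive definite solutions that depend continuously on small $B$.

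In the first case, $P_{1}$ and $P_{2}$ are not proportional for small $B$. In the second case, select a unit vector $e$ with $\varrho\triangleq e^{T}R_{12}e\neq1$, and take $B_{1}=0$ and $B_{2}=be^{T}$ with a small $b\neq0$. Then $K_{2}=ey^{T}$, where $y=P_{2}b\neq0$. If $P_{1}=\alpha P_{2}$, then (\ref{eq:ARE}) gives
\[
(1-\alpha)Q_{1}=(\alpha-\varrho)yy^{T}.
\]
Since $n\geq2$, comparing ranks forces $\alpha=1=\varrho$, a contradiction. By continuity, $P_{1}$ and $P_{2}$ remain nonproportional when $B_{1}$ is small and nonzero.

In both cases, $B_{1}$ and $B_{2}$ can therefore be given rank one and distinct ranges, with $P_{1}$ and $P_{2}$ not proportional. Any nonzero $x_{0}$ that is not an eigenvector of $P_{2}^{-1}P_{1}$ completes the hypotheses of Lemma \ref{lem:nonlinear}.
\end{IEEEproof}

\begin{rem}
When $\mu<\infty$, the loss of the margin is necessarily nonlocal. If $f$ is $C^{1}$ and the $V_{i}$ are $C^{2}$, the matrices $P_{i}=\frac{1}{2}\nabla^{2}V_{i}(0)\geq0$ solve the equations in (\ref{eq:ARE}) for the linearized system, and $Q_{i}>0$ forces $P_{i}>0$. Inputs with $\mu\|d_{i}\|\leq\|\hat{u}_{i}\|$ are $O(\|x\|)$, so (\ref{eq:diss}) gives $\dot{V}_{L}\leq-x^{T}Q_{L}x+o(\|x\|^{2})$. The origin thus remains locally exponentially stable. Theorem \ref{thm:nonlinear} also does not conflict with results such as \cite{KKD}, whose constants depend on the plant and on a compact set.
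\end{rem}

\section{Conclusion}

The guaranteed stability margin of a feedback-Nash equilibrium under simultaneous policy errors is determined for quadratic costs with positive definite state weights. For linear equilibria of linear systems, the margin is the disk $\mathcal{D}_{\mu}$, which is set by the weights that the players place on each other's inputs and is certified by a harmonic sum of the value functions. Bringing the state weights close together does not enlarge the disk unless the state dimension is restricted. For nonlinear systems with at least two states, only proportional costs guarantee a global gain margin. For other costs, a global robustness guarantee for learned equilibrium policies must use information about the plant. Identifying classes of nonlinear plants that retain a positive margin is left for future work.

\end{document}
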